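# Lower Bounds for Wait-Free Acquisition of Two Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** One compare-and-swap (CAS) takes a single lock, or reports that it is taken, however many processes compete for it. We show that two locks are inherently more expensive. We consider linearizable implementations, for $n$ processes and at least $2\sqrt n$ locks, of two operations. One takes two given locks if both are free and fails otherwise, and the other tests whether a lock is free.

Suppose that words have $\mathrm{polylog}(n)$ bits and support *every* single-word read-modify-write instruction. Then a deterministic implementation needs $\Omega(\log n/\log\log n)$ steps for some operation. A randomized implementation needs $\Omega(\log\log n)$ expected steps for some operation, even against an oblivious adversary. From read, write, swap and CAS on registers of unbounded size, the deterministic bound is $\Omega(\log n)$, which is tight. The bounds use point contention up to $\sqrt n$, and they carry over to double compare-and-swap with reads. To our knowledge, the best previous separation between two-word and one-word operations was the deterministic $\Omega(\log\log^* n)$ bound of Attiya and Dagan for LL/SC.

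## 1 Introduction

Fine-grained locks are often needed in pairs, for example to unlink a node from a list or to move a value between two buckets. Hardware instructions, however, typically act on one word. This paper asks what it costs to bridge that gap when every operation must finish in a bounded number of its own steps.

The dining philosophers give a convenient picture. Place the chopsticks at the vertices of a graph and a philosopher on each edge. A hungry philosopher wants the chopsticks at both ends of her edge. Ben-David and Blelloch [8] gave randomized wait-free locks whose cost depends only on local parameters. Suppose at most $\kappa$ attempts are live on a lock at once, each attempt names at most $L$ locks, and critical sections take at most $T$ steps. Against an oblivious scheduler, their locks complete a critical section in $O(\kappa^3L^3T)$ expected steps. Philosophers on a graph of bounded degree therefore eat in constant expected time.

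Must the cost grow with $\kappa$? For opaque critical sections that are run one after another, it clearly must. But this says nothing about an implementation that knows what the critical section does. A critical section that tests and sets one bit is a single CAS at any contention. With a rich enough instruction set, every critical section on one word is a single step.

We study one of the simplest critical sections on two words. The operation $\mathrm{acquire}(u,v)$ takes locks $u$ and $v$ if both are free, and otherwise fails without changing anything. The operation $\mathrm{isFree}(u)$ tests one lock. Locks are never released, so a philosopher never waits for a neighbor to eat. She only has to find out whether she gets her chopsticks. Our main result is that this is already hard.

**Theorem 1.1.** *Let $\kappa\ge4$ and $w\ge2$. Consider a linearizable implementation of* acquire *and* isFree *for at least $\kappa^2$ processes and $2\kappa$ locks. It may use $w$-bit words with arbitrary single-word read-modify-write instructions, and unbounded registers with read, write, swap and CAS. The following hold in executions with point contention at most $\kappa$ on every lock.*

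- ***Deterministic Bound.*** *If the implementation is deterministic, some operation takes $\Omega(\log\kappa/\log w)$ steps.*
- ***Randomized Bound.*** *If it is randomized, there is an oblivious adversary against which the expected number of steps of some operation is at least*
$$\frac1{22}\log\left(\frac{\log\kappa}{\log(w\log\kappa)}\right)-\frac12 .$$

Some dependence on $w$ is necessary, since a word that holds all the locks gives one-step operations. For an implementation that uses only registers, one may put $w=2$. This case includes the read, write and CAS model of [8].

An acquire is one double compare-and-swap (DCAS), that is, a CAS on two arbitrary addresses, and isFree is one read. Taking $\kappa=\lfloor\sqrt n\rfloor$ gives the lower bounds in the following corollary.

**Corollary 1.2.** *Consider linearizable wait-free implementations of DCAS and read, for $n$ processes and at least $2\sqrt n$ locations.*

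1. *From unbounded registers with read, write, swap and CAS, the deterministic worst-case step complexity is $\Theta(\log n)$.*
2. *If arbitrary single-word instructions on $\mathrm{polylog}(n)$-bit words are added, it is still $\Omega(\log n/\log\log n)$.*
3. *In both models, a randomized implementation has an operation that takes $\Omega(\log\log n)$ expected steps against some oblivious adversary.*

The upper bound in the first item is known. Every sequential object has a deterministic implementation from unbounded LL/SC registers with $O(\log n)$ shared-memory steps per operation [1, 16], and version numbers turn unbounded CAS into LL/SC. The lower bounds apply equally to wait-free locks and transactional memories that always complete a two-word critical section, even if they are specialized to the one above.

## 2 Assumptions and Approach

We identify locks with vertices, and a process that calls $\mathrm{acquire}(u,v)$ with the edge $\{u,v\}$. Successful edges form a matching, and an edge may fail only because of an adjacent successful edge. The adversary tries to keep two adjacent edges unaware of each other, while giving neither a reason to fail. As long as it can do this, they cannot both finish.

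**Adversarial assumptions.** For the deterministic bound, the adversary knows the algorithm and chooses who participates and in what order. For the randomized bound, it fixes all operations and the whole schedule in advance. This is weaker than the adversary of [8], which also has an oblivious scheduler but may choose operations adaptively. We do not restrict space or local computation, and we do not assume that disjoint operations access disjoint memory.

**Hiding a step.** If few processes are about to access a cell, we keep one of them and let the cell be private to it. If many are, the cell cannot record which of them came. The step of one process can then be masked by steps of the others. The masking processes may learn something, so they are stopped forever.

**Our approach.** The difficulty is that stopped processes have pending operations. The algorithm may declare them successful, and then every hidden neighbor has a reason to fail. There are far more masking processes than locks, so this could consume all the locks at once.

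We prevent this with two ideas. First, we choose masking edges that all touch a small set $C$ of locks, called a *cover*. At most $|C|$ of them can then succeed. Second, a fresh process *inspects* the locks. It tries to take each lock of $C$, and then reads the others. This forces the algorithm to decide which masking edges succeeded. The locks found free can never again be taken by those edges, and the construction continues on them.

The two proofs differ in how they mask. The deterministic proof masks steps exactly, and loses a factor $\mathrm{poly}(w)$ in the density of the graph per round. The randomized proof surrounds each step with random noise at all scales. It masks steps statistically, and shrinks the number of locks polynomially per round.

## 3 Related Work

**Locks with Helping.** Turek, Shasha and Prakash [18] and Barnes [7] made lock-based code lock-free by letting processes finish each other's critical sections. Ben-David, Blelloch and Wei [9] made this approach practical, and [8] gave wait-free bounds in terms of local contention. Che [12] recently gave a deterministic single lock, built from fetch-and-increment and an atomic minimum, whose cost is linear in the number of earlier live requests.

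**Binary versus Unary Operations.** The closest earlier result is due to Attiya and Dagan [6]. They exhibit a problem that takes $O(1)$ steps with two-word LL/SC, but needs $\Omega(\log\log^* n)$ steps deterministically with one-word LL/SC. They and Afek et al. [2] also give implementations in which operations far apart in the conflict graph do not delay each other. Guerraoui et al. [14] bound from below the number of CAS instructions in a disjoint-access-parallel $k$-word CAS. Their bound is constant for $k=2$.

Jayanti [16] proves an $\Omega(\log n)$ bound for counters, queues and universal constructions. His method needs an object with which a few operations reveal that all processes have started. We know of no such use of two-lock operations.

**Hiding Processes.** Erasing processes to keep the rest mutually invisible is a standard method for mutual exclusion lower bounds [4]. Our families of executions indexed by subsets follow Chan and Woelfel [11]. The idea of hiding an arbitrary $w$-bit instruction behind the steps of processes that then crash is due to Chan, Giakkoupis and Woelfel [10], who use it for recoverable mutual exclusion. There, the crashed processes recover and run to completion. Ours stay pending, which is why we need small covers and inspections. We also use the device of Erdős and Simonovits [13] of passing to a subgraph of maximum normalized density.

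**Round Elimination.** Our randomized proof is in the tradition of round elimination in communication complexity [17]. Alon et al. [3] and Assadi, Kol and Zhang [5] prove $\Omega(\log\log n)$ round bounds for matching problems in blackboard models. They hide the real instance among decoys that can contribute little to a matching, and we borrow this idea. Their models limit the communication per vertex. In ours every edge is a process, and a step both reads and modifies a cell of its choice.

## 4 Model and Preliminaries

Memory consists of any number of *cells*, each of one of two kinds.

- A *word* holds $w$ bits. In one step, a process chooses any function $f:\{0,1\}^w\to\{0,1\}^w$, replaces the value $y$ of the word by $f(y)$, and receives $y$.
- A *register* holds a value of any size. In one step, a process applies read, write, swap or CAS to it. We let each of these return the old value.

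Processes are asynchronous, and local computation is free. An operation returns immediately after its last step. If a process has finished all its operations and is scheduled again, it reads a private dummy cell. Logarithms are base 2.

The object is a set of locks, initially free, with the operations acquire and isFree. An acquire returns true if it succeeds. Implementations must be linearizable [15], so a pending operation may or may not take effect. The *point contention* of a lock is the number of operations that name it and have been invoked but have not returned.

A randomized implementation must be linearizable for all outcomes of its coins, which may be private or shared. An *oblivious adversary* fixes a list of operations for each process, and a schedule, independently of the coins. The *expected step complexity* is at most $\tau$ if, for every such adversary, each operation takes at most $\tau$ steps in expectation.

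### 4.1 Inspections

We use at most $\kappa$ ordinary locks, and give each ordinary lock $c$ its own spare lock $c^*$. Our executions have two kinds of processes. An *edge* $\{u,v\}$ makes the single call $\mathrm{acquire}(u,v)$ on two ordinary locks. An *inspector* performs one inspection.

An *inspection* of a set $V$ of ordinary locks with *cover* $C\subseteq V$ first calls $\mathrm{acquire}(c,c^*)$ for each $c\in C$. It then calls $\mathrm{isFree}(x)$ for each $x\in V\setminus C$. An edge *touches* a set of locks if it has an endpoint in that set.

**Lemma 4.1.** *Suppose an execution contains a complete inspection with cover $C$ that reports $x$ free. Then in no linearization of the execution is $x$ taken by an edge that touches $C$.*

*Proof.* Since $x\notin C$, such an edge would be $\{c,x\}$ with $c\in C$. The lock $c^*$ is only requested together with $c$, so it is free whenever $c$ is. Hence $c$ is taken after the inspector's $\mathrm{acquire}(c,c^*)$, whether or not that call succeeds. A successful edge $\{c,x\}$ is therefore linearized before that call, and so before the inspector's $\mathrm{isFree}(x)$. The inspector would then have reported $x$ taken. ∎

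### 4.2 States with Hidden Processes

**Definition 4.2.** Let $Z$ be a set of edges. A *$Z$-state* $\sigma$ specifies a local state for each $z\in Z$. For each cell $\alpha$, it specifies two values $\mathrm{val}_0(\alpha)$ and $\mathrm{val}_1(\alpha)$, and at most one *owner* in $Z$.

For $Y\subseteq Z$, the configuration $\sigma[Y]$ consists of the local states of the members of $Y$ and the following memory. A cell $\alpha$ holds $\mathrm{val}_1(\alpha)$ if it has an owner in $Y$, and $\mathrm{val}_0(\alpha)$ otherwise.

Here $Y$ is the set of members of $Z$ that actually participate. The local state of a member does not depend on who else is in $Y$. We write $\alpha(z)$ for the cell that $z$ is poised to access in $\sigma$, and $f_z$ for the function it will apply.

## 5 The Deterministic Bound

**Theorem 5.1.** *Suppose that a deterministic implementation for $\kappa^2$ processes and $2\kappa$ locks completes every operation within $\tau$ steps whenever the point contention is at most $\kappa$. Then $\tau=\Omega(\log\kappa/\log w)$.*

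We have $\tau\ge1$, since conflicting operations must communicate. Larger words can simulate smaller ones, so we may assume $w\ge50$. Put
$$\varepsilon=2^{-30},\qquad r=w+4,\qquad D=8wr/\varepsilon .$$
Then $D=O(w^2)$ and $2D+1\le2^w$.

### 5.1 Masking a Step

Consider edges poised at one cell. A set $S$ of them *masks* an edge $z\notin S$ *at* a value $y$ if the following two sequences exist and take the cell from $y$ to the same value:

- a possibly empty sequence $\pi_0$ of distinct members of $S$;
- a sequence $\pi_1$ of distinct members of $S\cup\{z\}$ that contains $z$.

Every superset of $S$ that omits $z$ then masks $z$ too.

A *group* is a set of $D$ edges poised at one cell. Each has a designated endpoint, its *anchor*, and the anchors are distinct. Given a set $C$ of locks, let $S$ be the set of members whose anchors are in $C$. The group is *good* for $C$ if, for every value $y$, at least $D/2$ of its members lie outside $S$ and are masked by $S$ at $y$. We need all values $y$ because the value that a group meets will depend on $C$.

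**Lemma 5.2.** *Let $C=C^1\cup\dots\cup C^r$, where each lock joins each $C^j$ independently with probability $\varepsilon/r$. Every group is good for $C$ with probability at least $7/8$.*

*Proof.* From a given value, the steps of the group can reach at most $2^w$ values. Also, at most $2^w$ starting values need to be considered. Both facts are clear for a word. For a register, the $D$ instructions mention at most $2D$ values, and all unmentioned starting values behave alike.

Fix $y$. In any subset $S'$ of the group, at most $w$ members $z$ are not masked by $S'\setminus\{z\}$ at $y$. Otherwise, take $w+1$ such members and fix an order on them. Two of their $2^{w+1}$ subsets take $y$ to the same value. A member that lies in just one of these two subsets is masked by the others, a contradiction.

Let $S^j$ be the set of members with anchors in $C^j$. The anchors are distinct, so the event $z\in S^j$ is independent of $S^j\setminus\{z\}$. Therefore
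$$\frac\varepsilon r\sum_z\Pr\big[S^j\setminus\{z\}\text{ does not mask }z\text{ at }y\big]\le w .$$
The expected number of such unmasked members is thus at most $wr/\varepsilon=D/8$. With probability at least $1/2$, there are at most $D/4$.

The $r$ trials are independent, and $S^j\subseteq S$. By a union bound over $y$, except with probability $2^w2^{-r}=1/16$, for every $y$ at most $D/4$ members outside $S$ are not masked by $S$. Finally, $\Pr[|S|>D/4]\le4\varepsilon\le1/16$ by Markov's inequality. ∎

### 5.2 Hidden Graphs

We use one process for each edge of the complete graph on $\kappa$ ordinary locks, and inspectors numbered $1,\dots,\tau$.

**Definition 5.3.** A subgraph $G=(V,Z)$ is *$i$-hidden* if there are a $Z$-state $\sigma$ and executions $E_Y$, one for each $Y\subseteq Z$, with the following properties.

1. $E_Y$ ends in $\sigma[Y]$. Each member of $Y$ is scheduled exactly $i$ times, and no member of $Z\setminus Y$ is scheduled.
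2. Only inspectors numbered at most $i$ take steps in $E_Y$. Each one that does completes its inspection and reports all of $V$ free.
3. Every edge outside $Y$ that is scheduled in $E_Y$ touches the cover of one of these inspections.

The complete graph is $0$-hidden, and every subgraph of an $i$-hidden graph is $i$-hidden. We run inspections one at a time, so the point contention is always at most $\kappa$.

**Lemma 5.4.** *The edges of a $\tau$-hidden graph form a matching.*

*Proof.* Every $z\in Z$ has returned in $\sigma$. Consider $E_{\{z\}}$. By Lemma 4.1, no other edge takes a lock of $z$. No inspector does either, since the covers are disjoint from $V$. So $z$ returned true. If $z$ and $z'$ shared a lock, both would have taken it in $E_{\{z,z'\}}$. ∎

Define the *density* of $G=(V,Z)$ to be $\Phi(G)=|Z|/|V|^{3/2}$.

**Lemma 5.5.** *If $G$ is $i$-hidden, $i<\tau$ and $\Phi(G)\ge64D\tau$, then there is an $(i+1)$-hidden graph $G'$ with $\Phi(G')\ge\Phi(G)/(12D^2)$.*

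*Proof.* Replace $G$ by a subgraph of maximum density. Write $e=|Z|$ and $\nu=|V|$, so that $e\ge64D\tau\nu$. Degrees below are degrees in this graph.

*Small sets touch few edges.* We claim that
$$\sum_{v\in W}\deg(v)\le12\sqrt\varepsilon\,e\qquad\text{whenever }|W|\le4\varepsilon\nu. \tag{1}$$
Let $b=|W|\ge1$, and split $V\setminus W$ into at most $\nu/b$ parts of size at most $b$. By maximality, $W$ together with one part spans at most $\Phi(G)(2b)^{3/2}$ edges. So at most $3e\sqrt{b/\nu}\le6\sqrt\varepsilon\,e$ edges touch $W$, which gives (1).

*Forming groups.* Discard the owner of every cell at which at least $D$ edges are poised. This discards at most $e/D$ edges. From the remaining edges, form disjoint groups until each cell has fewer than $D^2$ ungrouped edges. This can be done greedily: after $j<D$ members and anchors of a group are chosen, at most $j+\binom j2<D^2$ edges are already chosen or have both endpoints among the anchors.

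**Case 1: at least $e/4$ remaining edges are ungrouped.** Choose one ungrouped edge at each cell that has any. This gives at least $e/(4D^2)$ edges. Draw an arc from a chosen edge $z$ to the owner of $\alpha(z)$, if that owner is a different chosen edge. Out-degrees are at most one, so the underlying graph is 3-colorable. It has an independent set $Z'$ of size at least $e/(12D^2)$.

For $Y\subseteq Z'$, extend $E_Y$ by one step of each member of $Y$. No other member of $Z'$ owns or accesses $\alpha(z)$, so the response that $z$ receives is the same for all $Y\ni z$. Make $z$ the owner of $\alpha(z)$, and let $\mathrm{val}_1$ be the value it leaves there. Then $G'=(V,Z')$ is $(i+1)$-hidden and has the required density.

**Case 2: fewer than $e/4$ remaining edges are ungrouped.** The number of groups is then between $e/(2D)$ and $e/D$. Draw $C\subseteq V$ as in Lemma 5.2. By Markov's inequality, $|C|>2\varepsilon\nu$ with probability at most $1/2$, and more than half the groups fail to be good with probability at most $1/4$. So we can fix $C$ with $|C|\le2\varepsilon\nu$ for which at least $e/(4D)$ groups are good. Let $M$ be the set of grouped edges whose anchors are in $C$.

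*Selecting edges to hide.* Call a vertex $v$ *saturated* once at least $64\deg(v)/D$ selected edges touch it. For each cell $\alpha$ that has a group, keep a value $y_\alpha$, initially $\mathrm{val}_0(\alpha)$. Process the good groups in any order.

For a group at $\alpha$, look for a member $z\notin M$ that has no saturated endpoint and is masked at $y_\alpha$ by the group's members in $M$. If there is none, skip the group. Otherwise select $z$, record its sequences $\pi_0$ and $\pi_1$, and replace $y_\alpha$ by their common result.

At most $e/D$ edges are selected. The vertices that are saturated at the end therefore have total degree at most $(D/64)(2e/D)=e/32$. A skipped good group has at least $D/2$ members that touch these vertices, so at most $e/(16D)$ good groups are skipped. Hence the set $Z_1$ of selected edges satisfies
$$|Z_1|\ge\frac{3e}{16D},\qquad\text{and each }v\text{ lies in at most }\frac{64\deg(v)}D+1\text{ edges of }Z_1. \tag{2}$$

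*Masking.* For $Y\subseteq Z_1$, start from $E_{M\cup Y}$. Every cell that has a group holds $\mathrm{val}_0$ there, since its owner was discarded. Go through the unskipped good groups in the same order. Run $\pi_1$ if the group's selected edge is in $Y$, and $\pi_0$ otherwise. The members of $M$ are never scheduled again.

By induction, the value of the cell before and after each group is independent of $Y$. So each selected edge receives the same response whenever it participates. Cells without groups are unchanged. The resulting configurations thus form a $Z_1$-state, in which cells with groups have no owner. A cell whose owner was in $M$ also has no owner, and always holds its former $\mathrm{val}_1$.

*Inspecting.* In the execution for $Y=\emptyset$, let inspector $i+1$ run alone and inspect $V$ with cover $C$. It makes $\nu$ calls, and so takes at most $\tau\nu$ steps. Remove from $Z_1$ the owners of all cells that it accesses. For every subset $Y$ of what remains, the inspector runs in exactly the same way. Append this run to all these executions. It modifies only unowned cells, so the configurations still form a state as in Definition 4.2.

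Let $W$ consist of $C$ and the locks reported taken. To bound $|W|$, linearize the execution for $Y=\emptyset$. By Lemma 4.1 applied to the earlier inspections, a lock of $V\setminus C$ can be taken only by an edge of $M$. Each successful edge of $M$ uses a different lock of $C$. Hence $|W|\le2|C|\le4\varepsilon\nu$.

Remove also the selected edges that touch $W$, and let $Z'$ be what is left. The graph $G'=(V\setminus W,Z')$ is $(i+1)$-hidden, since every member of $M$ touches $C$ and all of $V\setminus W$ was reported free. By (1) and (2),
$$|Z'|\ \ge\ \frac{3e}{16D}-\tau\nu-\Big(\frac{768\sqrt\varepsilon\,e}{D}+\nu\Big)\ \ge\ \frac e{8D},$$
because $768\sqrt\varepsilon\le1/32$ and $2\tau\nu\le e/(32D)$. So $\Phi(G')\ge\Phi(G)/(8D)$. ∎

*Proof of Theorem 5.1.* The complete graph has density at least $\sqrt\kappa/4$. Suppose that $\sqrt\kappa/4\ge64D\tau(12D^2)^\tau$. Then $\binom\kappa2+\tau\le\kappa^2$, so there are enough processes. Applying Lemma 5.5 $\tau$ times gives a $\tau$-hidden graph of density greater than 1. Such a graph is not a matching, which contradicts Lemma 5.4. Therefore
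$$\sqrt\kappa<256D\tau(12D^2)^\tau\le(12D^2)^{2\tau},$$
and the theorem follows from $D=O(w^2)$. ∎

## 6 The Randomized Bound

The adversary of Section 5 looks at pending instructions and erases processes after the fact. An oblivious adversary can do neither. We now give one distribution over schedules that works for every algorithm. Put
$$\lambda=\lceil\log\kappa\rceil+1,\qquad \bar w=\max(w,2\lambda),\qquad s_0=2000\lambda\bar w .$$

**Theorem 6.1.** *Let $t\ge1$ be an integer with $s_0^{40^t}\le\kappa/2$. Every randomized implementation for $\kappa^2$ processes and $2\kappa$ locks has expected step complexity greater than $t/4$ against oblivious adversaries with point contention at most $\kappa$.*

### 6.1 The Schedule

Let $N_{t+1}=s_0$ and $N_i=N_{i+1}^{40}$, so that $N_1\le\kappa/2$. The ordinary locks are $N_1$ *rows* and $N_1$ *columns*, and there is an edge for each row and column pair. A *rectangle* $U\times V$ is the set of edges between rows $U$ and columns $V$. Its locks are $U\cup V$.

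The schedule has $t$ rounds. Round $i$ starts with an $N_i\times N_i$ rectangle $R_i$, where $R_1$ contains all edges, and chooses a subrectangle $R_{i+1}$. To describe one round, write $R=U\times V$ for $R_i$ and $R'$ for $R_{i+1}$, and put
$$s=N_{i+1},\qquad N=s^{40},\qquad K=s^{34},\qquad H=s^{29},\qquad h=s^{13}.$$
The round follows a random *plan*, chosen as follows.

1. **Layout.** Choose a uniformly random sequence of $s+s^2K$ distinct rows of $U$, and independently such a sequence of columns of $V$. The first $s$ entries of each define $R'$. List its edges as $z_1,\dots,z_{s^2}$, according to the positions of their locks in the sequences. The other entries form the cover $C$. Assign $K$ of these rows and $K$ of these columns to each of $s^2$ *windows*, again by position.
2. **Colors.** Independently color each edge of $R$ either *row* or *column*, with equal probability.
3. **Blocks.** Give each $c\in C$ an independent uniform *rate* $\theta_c\in\{2^{-1},\dots,2^{-\lambda}\}$. If $c$ is a row, each row-colored edge of $R$ at $c$ *fires* independently with probability $\theta_c$. Columns are treated symmetrically. The *block* of $c$ schedules each of these fired edges once, in a fixed order. The colors ensure that no edge is in two blocks.
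4. **Windows.** Window $k$ consists of its $2K$ blocks and one *slot*, in uniformly random order. The slot schedules $z_k$ once if $z_k$ participates. The windows run one after another.
5. **Inspection.** A fresh inspector is given $2Ns$ steps to inspect $U\cup V$ with cover $C$. Its *report* is the list of responses that it obtains in those steps.

Let $M$ be the set of edges of $R$ that touch $C$. It is disjoint from $R'$. All members of $M$ participate in the earlier rounds, whether or not they fire, and none is scheduled in a later round.

The *noise* is the whole plan except the first $s$ entries of the two sequences. Given the noise, $R'$ is a uniformly random $s\times s$ rectangle on the locks outside $C$. At least $N/2$ rows and $N/2$ columns lie outside $C$.

In the next two subsections we fix all coins of the algorithm, and an arbitrary $R$-state $\sigma$. All probabilities are over the plan. We write $d$ for total variation distance.

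### 6.2 Hiding One Step

Let $Z_\alpha=\{z\in R:\alpha(z)=\alpha\}$. Call $\alpha$ *heavy* if $|Z_\alpha|\ge H$, and *light* otherwise. Each edge takes at most one step in the round, and $\sigma$ determines that step. During the windows, therefore, the evolution of a cell does not depend on the contents of other cells.

We define a number $\Delta_k$ that measures the trace left by $z_k$. Let $\alpha=\alpha(z_k)$. If $\alpha$ is light, put $\Delta_k=0$. Otherwise, let $y$ be the result of applying to $\mathrm{val}_0(\alpha)$ all fired edges of $Z_\alpha$ that precede the slot of $z_k$ in the round. Fix the plan, except for the firings in the blocks of window $k$ that follow the slot. Applying the fired edges of $Z_\alpha$ in those blocks to $y$, or to $f_{z_k}(y)$, gives two distributions. Let $\Delta_k$ be their distance.

**Lemma 6.2.** $\mathbb E[\Delta_k]\le9s^{-3}$ *for every $k$.*

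*Proof.* For a heavy cell $\alpha$, call $z\in Z_\alpha$ *column-thin* if its column contains at most $|Z_\alpha|/h$ edges of $Z_\alpha$. Define *row-thin* in the same way. Fewer than $h$ columns and fewer than $h$ rows exceed this threshold, so fewer than $h^2$ edges of $Z_\alpha$ are thin in neither sense. The edge $z_k$ is uniform in $R$. Hence the probability that its cell is heavy and it is thin in neither sense is at most $h^2/H=s^{-3}$.

*The slot can be exchanged with a block.* Fix a heavy cell $\alpha$. Condition on the colors, and on the cover locks, rates, firings and order of all other windows. Condition also on the rows, rates, firings and positions of the row blocks of window $k$. Let $A$ be the set of column-thin, column-colored edges of $Z_\alpha$.

The other $K+1$ positions of window $k$ carry columns $c_0,\dots,c_K$, in time order, where the slot carries the column of $z_k$. These form a uniformly random sequence of distinct columns not assigned to other windows. The index $J$ of the slot is uniform in $\{0,\dots,K\}$, and the row $u$ of $z_k$ is uniform in $U\setminus C$. The sequence, $J$ and $u$ are independent.

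Consider an auxiliary experiment in which all $K+1$ positions are column blocks, each with its own rate and firings. Let $F_j$ be the set of edges of $Z_\alpha$ that fire in the block of $c_j$. Let $\Gamma_j$ consist of all $K+1$ columns and rates, together with $F_0,\dots,F_{j-1}$. Let $Q$ be the result of applying to $\mathrm{val}_0(\alpha)$ all fired edges of $Z_\alpha$ up to the end of window $k$.

For a word, $Q$ has at most $2^w$ possible values. For a register, it has at most $N^2+1\le2^{2\lambda}$. The chain rule for mutual information gives
$$\sum_{j=0}^K I(F_j;Q\mid\Gamma_j)\le\bar w. \tag{3}$$

Given $\Gamma_j$, let $P_F$ be the law of $Q$ when $F_j$ is set to $F$. For $z\in A$ in column $c_j$, put $\delta_j(z)=d(P_{\{z\}},P_\emptyset)$. This quantity does not depend on the rate of $c_j$. By the description of $J$ and $u$ above,
$$\mathbb E\big[\Delta_k^2\,\mathbf 1_{z_k\in A}\big]\le\frac1K\cdot\frac2N\sum_{j=0}^K\mathbb E\sum_{z\in A,\ z\ni c_j}\delta_j(z)^2. \tag{4}$$

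*Information bounds the trace.* Suppose that column $c_j$ contains an edge of $A$. Let $a$ be the number of edges of $Z_\alpha$ in this column, so that $1\le a\le\min(N,|Z_\alpha|/h)$. One of the $\lambda$ possible rates lies in $(1/(4a),1/(2a)]$. At that rate,
$$\Pr[F_j=\emptyset]\ge\tfrac12,\qquad\text{and}\qquad p_z:=\Pr[F_j=\{z\}]\ge\tfrac1{8a}$$
for each $z\in A$ in the column. In particular, $\sum_zp_z\le\Pr[F_j=\emptyset]$.

Let $\bar P$ be the law of $Q$ given $\Gamma_j$. By Pinsker's inequality, the mutual information between $F_j$ and $Q$ at such a value of $\Gamma_j$ is at least
$$2\Pr[F_j=\emptyset]\,d(P_\emptyset,\bar P)^2+2\sum_zp_z\,d(P_{\{z\}},\bar P)^2\ \ge\ \sum_zp_z\,\delta_j(z)^2\ \ge\ \frac h{8|Z_\alpha|}\sum_z\delta_j(z)^2 .$$
The first inequality uses the triangle inequality and $(x+y)^2\le2x^2+2y^2$. Given the rest of $\Gamma_j$, this rate occurs with probability $1/\lambda$. Therefore
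$$\mathbb E\sum_{z\in A,\ z\ni c_j}\delta_j(z)^2\le\frac{8\lambda|Z_\alpha|}h\,I(F_j;Q\mid\Gamma_j).$$
With (3), this bounds (4) by $16\lambda\bar w|Z_\alpha|/(KNh)$.

*Summing.* Remove the conditioning and sum over heavy cells, using $\sum_\alpha|Z_\alpha|\le N^2$. The edge $z_k$ is in no block, so its color is a fair coin independent of $(z_k,\Delta_k)$. Dropping the restriction on its color costs a factor of 2. The row-thin case is symmetric and costs another factor of 2. Since $\lambda\bar w\le s$,
$$\mathbb E\big[\Delta_k^2\,\mathbf 1_{z_k\text{ is thin}}\big]\le\frac{64\lambda\bar wN}{Kh}\le64s^{-6}.$$
By Cauchy–Schwarz, thin edges contribute at most $8s^{-3}$ to $\mathbb E[\Delta_k]$. The others contribute at most $s^{-3}$. ∎

### 6.3 Hiding One Round

**Lemma 6.3.** *There are an $R'$-state $\sigma'$ and a report $X$, both determined by $\sigma$ and the plan, with the following properties.*

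1. *$X$ depends on the plan only through the noise.*
2. *Let $Y\subseteq R'$ be any set determined by the layout. Run the round from $\sigma[M\cup Y]$ with participants $M\cup Y$. Record the layout, the report, the final memory and the final local states of $Y$. The law of this record is within distance $10/s$ of the law of $(\text{layout},X,\sigma'[Y])$.*

*Proof.* The *background run* starts from $\sigma[M]$, runs the windows with all slots empty, and then runs the inspector. Let $X$ be its report and $\mathrm{val}'_0$ its final memory. This gives the first property.

For $z\in R'$, the *$z$-run* starts from $\sigma[M\cup\{z\}]$ and runs the windows with only the slot of $z$ filled. We complete $\sigma'$ as follows.

- If $\alpha(z)$ is light, $z$ gets its local state from the $z$-run.
- If $\alpha(z)$ is heavy, $z$ advances as if its step had returned the value that $\alpha(z)$ has at its slot in the background run.
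- The edge $z$ owns the cells that it owned in $\sigma$, and also $\alpha(z)$ if that cell is light. For these cells, $\mathrm{val}'_1$ is the value at the end of the $z$-run. Competing claims to a cell are resolved arbitrarily.

*Bad events.* We exclude three events.

$B_1$: for some $z\in R'$, another member of $R'$ owns $\alpha(z)$ in $\sigma$, or $\alpha(z)$ is light and another member of $R'$ is poised at it. Given $z_k$, at most $H$ edges could cause this, and each lies in $R'$ with probability at most $s/N$. So $\Pr[B_1]\le s^3H/N=s^{-8}$.

$B_2$: for some $z\in R'$, the cell $\alpha(z)$ is heavy, and its owner in $\sigma$ is $z$ or a member of $M$. There are at most $N^2/H$ heavy cells, so $z_k$ owns one with probability at most $1/H$. Given $z_k$, a fixed lock lies in $C$ with probability at most $s^2K/(N-1)\le2s^{-4}$. So $\Pr[B_2]\le s^2(1/H+4s^{-4})\le5s^{-2}$.

$B_3$: in the background run, the inspector accesses a cell that has an owner in $\sigma'$. Given the noise, it accesses at most $2Ns$ fixed cells. At most $H$ edges could claim each of them, and each edge lies in $R'$ with probability at most $4s^2/N^2$. So $\Pr[B_3]\le8s^3H/N=8s^{-8}$.

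The three probabilities sum to at most $1/s$.

*Hybrids.* The events $B_1$ and $B_2$ depend only on the layout. Fix a layout for which neither occurs, and fix the colors, rates and orders. For $0\le k\le s^2$, hybrid $k$ runs the windows from $\sigma[M\cup Y]$ with one change. In the first $k$ windows, a step taken in a slot on a heavy cell returns the cell's value but does not modify it. The output is the final memory and the local states of $Y$. Hybrid 0 is the real run.

Hybrids $k-1$ and $k$ differ only if $z_k\in Y$ and $\alpha=\alpha(z_k)$ is heavy. In that case $\alpha$ has no owner in $M\cup R'$, so it starts at $\mathrm{val}_0(\alpha)$. In both hybrids, only fired edges modify it before the slot of $z_k$, and $z_k$ receives the same response.

Condition on all firings except those of $Z_\alpha$ in window $k$ after the slot. In both hybrids, the output is then the same function of the value of $\alpha$ at the end of window $k$. The two conditional laws of the output are therefore within distance $\Delta_k$. Averaging and summing, Lemma 6.2 bounds the total cost of these changes by $s^2\cdot9s^{-3}=9/s$. Running the inspector afterwards cannot increase the distance.

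*The last hybrid.* Consider a cell owned in $\sigma'$ by some $z\in Y$. Since $B_1$ does not occur, no other member of $R'$ owns it in $\sigma$ or accesses it. Since $B_2$ does not occur, $z$ accesses it only if it is light. So this cell evolves as in the $z$-run.

Every other cell starts as in $\sigma[M]$ and is modified by no member of $Y$, so it evolves as in the background run. This includes all heavy cells accessed by members of $Y$. Thus the members of $Y$ receive the responses prescribed by $\sigma'$. If $B_3$ does not occur either, the inspector runs as in the background run and touches no owned cell. The result is exactly $(X,\sigma'[Y])$. The total distance is at most $9/s+1/s$. ∎

### 6.4 Combining the Rounds

*Proof of Theorem 6.1.* Suppose that the expected step complexity is $\tau\le t/4$. Draw the plans of all $t$ rounds, and write $C_i$ and $M_i$ for the sets $C$ and $M$ of round $i$. Choose, by a fixed rule, two edges $p$ and $q$ of $R_{t+1}$ that share a row.

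For $P\subseteq\{p,q\}$, let $\mathrm{Real}(P)$ be the execution with participants $M_1\cup\dots\cup M_t\cup P$ and the $t$ inspectors. Each outcome of the plans is an oblivious adversary. Since $t\le\lambda\le N_1\le\kappa/2$, it uses at most $N_1^2+t\le\kappa^2$ processes and $4N_1\le2\kappa$ locks. Its point contention is at most $N_1+t\le\kappa$.

*An ideal experiment.* Let $\sigma_1$ be the initial state, with no owners. Obtain $\sigma_{i+1}$ and the report $X_i$ from $\sigma_i$ by Lemma 6.3. This defines an experiment $\mathrm{Ideal}$ that does not depend on $P$. We claim that for each $P$, the joint law of the layouts, the reports and the final local states of $P$ satisfies
$$d\big(\mathrm{Real}(P),\mathrm{Ideal}\big)\le\sum_{i=1}^t\frac{10}{N_{i+1}}\le\frac{20}{s_0}\le0.01. \tag{5}$$

To see this, put $Y_i=M_i\cup\dots\cup M_t\cup P$. Consider the experiment that is ideal for $i-1$ rounds and then runs the remaining real rounds from $\sigma_i[Y_i]$. It is $\mathrm{Real}(P)$ for $i=1$ and $\mathrm{Ideal}$ for $i=t+1$. To compare $i$ with $i+1$, fix the coins and the first $i-1$ plans. The later plans can be generated from $R_{i+1}$ and independent randomness, and we fix that randomness too. Then $Y_{i+1}$ is determined by the layout of round $i$. Everything after round $i$ is a function of the record in Lemma 6.3, so the two experiments are within $10/N_{i+1}$. This proves (5).

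*The inspections are likely to succeed.* Let $\mathcal G$ be the event that, for every $i$, inspector $i$ finishes and reports all locks of $R_{i+1}$ free.

Consider $\mathrm{Real}(\emptyset)$. Inspector $i$ has $2N_i$ operations and $2N_iN_{i+1}$ steps. By Markov's inequality, it fails to finish with probability at most $\tau/N_{i+1}$. These probabilities sum to at most $2\tau/s_0\le0.01$.

Suppose that all inspectors finish but $\mathcal G$ fails. Let $i$ be the first round in which a lock of $R_{i+1}$ is reported taken. All earlier inspections reported the locks of $R_i$ free, so by Lemma 4.1 no edge of an earlier $M_j$ takes any of them. Each lock reported taken in round $i$ thus belongs to $R_{i+1}$ or is taken by an edge of $M_i$. The number of such locks is at most $2N_{i+1}+|C_i|\le3N_i/N_{i+1}^4$.

Let $\mathcal D_i$ be the event that report $i$ lists at most $3N_i/N_{i+1}^4$ locks as taken, and one of them is a lock of $R_{i+1}$. In $\mathrm{Ideal}$, the report is determined by $\sigma_i$ and the noise. Given these, each lock outside $C_i$ belongs to $R_{i+1}$ with probability at most $2N_{i+1}/N_i$. So in $\mathrm{Ideal}$,
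$$\Pr\Big[\bigcup_i\mathcal D_i\Big]\le\sum_i6N_{i+1}^{-3}\le0.01 .$$
By (5), $\mathcal G$ fails with probability at most $0.03$ in $\mathrm{Real}(\emptyset)$, and hence at most $0.04$ in $\mathrm{Ideal}$.

*Both edges succeed.* In $\mathrm{Real}(\{p\})$, the edge $p$ is scheduled $t$ times. It fails to finish with probability at most $\tau/t\le1/4$. On $\mathcal G$ it cannot return false. Indeed, every other participating edge touches a cover, so by Lemma 4.1 it takes no lock of $p$, and inspectors take only cover locks and spares.

By (5), the probability in $\mathrm{Ideal}$ that $\mathcal G$ holds and $p$ has not returned true is at most $0.26$. The same holds for $q$. So in $\mathrm{Ideal}$ both return true with probability at least $1-0.04-0.52=0.44$. By (5) again, both return true with positive probability in $\mathrm{Real}(\{p,q\})$. They share a lock, which contradicts linearizability. ∎

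*Proof of Theorem 1.1.* The deterministic bound is Theorem 5.1. For the randomized bound, put $\rho=\log\kappa/\log(w\log\kappa)$. The bound is negative unless $\rho\ge40^2$, so assume this. Since $s_0\le8000(w\log\kappa)^2$ and $w\log\kappa\ge4$, we have $\log(\kappa/2)/\log s_0\ge\rho/17$. Theorem 6.1 therefore applies with $t=\lfloor\log_{40}\rho\rfloor-1\ge1$, and
$$\frac t4\ge\frac{\log_{40}\rho-2}4\ge\frac{\log\rho}{22}-\frac12 .\qquad∎$$

## 7 Discussion

Wait-free locks can take two locks in constant expected time when contention is bounded [8]. We have shown that this cannot be extended to unbounded contention. This remains so for a fixed, constant-size critical section, an oblivious adversary, and arbitrary single-word instructions on words of polylogarithmic size.

Only the deterministic bound for unbounded registers is shown to be tight. For bounded words and for randomized algorithms we prove no matching upper bound. In particular, we do not know whether $O(\log\log n)$ expected steps suffice against an oblivious scheduler, or whether an adaptive scheduler forces close to $\log n$.

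The bounds concern individual operations, and say nothing about amortized cost or about constant contention. They use the fact that an acquire fails only when one of its locks is taken, so they do not apply to a single tryLock attempt that may fail merely because of contention. They also use isFree, which DCAS with reads provides.

Finally, both proofs rely on each step accessing one cell. It would be interesting to know whether hardware that is atomic on $k$ words pays a similar price for taking $k+1$ locks.
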